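# Data-Driven Control via Multilevel UMDP Abstraction: Near-Minimax Guarantees for Smooth Transition Operators with Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Gracia and Lahijanian convert a learned conditional mean embedding (CME) into a sound uncertain Markov decision process (UMDP). Their theorem assumes a bound on the learning error and does not bound the width of the certified probability interval. We construct a UMDP that is sound, with prescribed confidence, for every sample size $N$ and sampling distribution, provided the transition operator has a known bound on the Hölder space $C^q$, $q\ge1$. Suppose also that the transition densities are bounded, the sampling density is bounded below, and the specification sets have regular boundaries. In dimension $n$, the certified reach-avoid interval then has width $N^{-q/((n+1)q+n)}$ up to logarithms, with a constant polynomial in the horizon. Unbounded horizons are covered when the expected time to decide the specification is bounded over all policies. If the operator has a known bound on the Gaussian kernel's Hilbert space and transitions have compact support, every exponent below $1/(n+1)$ is attained. Lower bounds show that both exponents are optimal for their classes.

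**Keywords:** Stochastic Systems, Data-Driven Control, Kernel Methods, Uncertain MDPs, Minimax Rates

## 1 Introduction

A controller learned from data for a safety-critical system should come with an interval that contains its probability of success. The interval must be valid, and it is useful only if it is also narrow. This paper determines how narrow it can be made from $N$ sampled transitions, under smoothness conditions of the kind used in kernel methods.

The closest work is [1]. It surrounds an empirical CME with a ball in maximum mean discrepancy (MMD), proves that the resulting UMDP is sound [1, Thm. 5.7], and deduces valid reach-avoid bounds [1, Thm. 6.3]. The radius comes from an assumed concentration inequality, which is made explicit only for Lipschitz dynamics sampled repeatedly on a grid. The width of the interval and the suboptimality of the policy are not bounded. Confidence radii for CMEs are also studied in [2]. However, Section 7 gives an example where even a polynomially small radius leaves an interval of width at least of order $1/\log N$.

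Later work addresses convergence. For known systems, [3] gives a condition under which refined UMDPs are asymptotically optimal. Work [4] proves that refinement terminates for unknown Lipschitz systems with bounded densities, using a simulator that can be queried at chosen states. Both treat finite-horizon temporal logic specifications. Work [5] obtains the asymptotic rate $N^{-1/(n+3)}$ for abstract transition probabilities when the density is smooth. To our knowledge, none of these identifies the optimal finite-sample width.

Our tools have several sources. Estimating a telescoping sum level by level is the multilevel Monte Carlo idea [6]. It has been combined with smoothed indicators [7], and related multiscale estimators appear in operator learning [8] and distribution regression [9]. Our weights come from norming sets [10], our deviation bound is in the style of [11], and our Hölder envelope is McShane's [12]. The lower bound uses Le Cam's two-point method [13].

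We replace the MMD ball by linear constraints, which we call cuts. Each cut splits a value function into scales and estimates every scale with its own bandwidth. There are four contributions:

1. A UMDP that is sound for any sampling distribution, given only a known smoothness bound (Theorem 4).
2. Under additional density and boundary conditions, a finite-sample bound on its width and on the suboptimality of its policy (Theorem 7 and Corollary 8).
3. Under the same conditions, a Hölder bound on value functions that is polynomial in the horizon without any contraction hypothesis (Proposition 6).
4. Lower bounds that match the exponents of $N$ (Theorem 9), and a logarithmic lower bound for fixed-kernel MMD balls whose radius has slack (Proposition 10).

## 2 Basic Notation

We write $|x|$ for the maximum norm and $D=[0,1]^n$. For $q\ge1$ let $\bar q=\lceil q\rceil-1$. The norm $\|h\|_{q,Q}$ is the largest of the suprema on $Q$ of $|\partial^\nu h|$, $|\nu|\le\bar q$, and the $(q-\bar q)$-Hölder constants of the derivatives of order $\bar q$. We omit $Q$ when $Q=\mathbb R^n$. Set
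$$\alpha=\frac q{q+1},\qquad \kappa=\frac{q}{(n+1)q+n},\qquad \rho_j=2^{-j/\alpha}.$$
For $R\ge1$, $\mathcal L(R)$ is the set of $W:\mathbb R^n\to[0,1]$ with $|W(x)-W(x')|\le R|x-x'|^\alpha$.

The constants $C,c>0$ may change between occurrences. They depend only on $n$, the number of controls, and the parameters of the assumptions in force.

We use three classical facts on polynomials [14].

- *Markov:* on a box with $i$-th side $b$, a polynomial $g$ of degree at most $m$ satisfies $\sup|\partial_i g|\le 2m^2b^{-1}\sup|g|$.
- *Bernstein:* if a closed cube $Q'$ lies in the interior of a cube $Q$, then $\sup_{Q'}|\partial^\nu g|\le C_{\nu,Q,Q'}m^{|\nu|}\sup_Q|g|$.
- *Jackson:* on a cube $Q$, any $h$ is within $C_{q,Q}m^{-q}\|h\|_{q,Q}$ of a polynomial of degree at most $m$.

The Taylor polynomial of $g$ of degree $\bar q$ at $x'\in D$ has error at most $n^q\|g\|_{q,D}|x-x'|^q$ at $x\in D$. Applying Markov's inequality to it on a subcube of side $b\le1$ gives
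$$\operatorname{Lip}_D(g)\le c_1\big(b^{-1}\sup\nolimits_D|g|+b^{q-1}\|g\|_{q,D}\big),\qquad c_1=2q^2n^{q+1}.\tag{1}$$
For $q=1$, (1) holds by definition.

## 3 Problem Formulation

The system is $\boldsymbol x_{t+1}\sim\mathcal T(\cdot\mid x_t,u_t)$ on $\mathbb R^n$, with a finite control set $U$ and an unknown Borel kernel $\mathcal T$. Its transition operators are
$$T_uh(x)=\int h(y)\,\mathcal T(dy\mid x,u).$$

Borel sets $X_{\rm reach}$, $X_{\rm avoid}$ and $X_0\neq\emptyset$ partition $\mathbb R^n$. We assume $X_0$ is bounded and choose coordinates so that $X_0\subseteq D$. Let $\tau$ be the first time the state is outside $X_0$. The *unbounded* reach-avoid specification is $\{\tau<\infty,\ \boldsymbol x_\tau\in X_{\rm reach}\}$. The *$H$-step* specification also requires $\tau\le H$. We write $\varphi$ for either.

For each $u$ we observe $N$ pairs $(x_i,y_i)$ with $x_i\sim P$ and $y_i\sim\mathcal T(\cdot\mid x_i,u)$. All pairs are independent.

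**Problem 1.** Given $\delta\in(0,1)$, compute a policy $\hat\pi$ and functions $\underline p,\overline p$ such that, with probability at least $1-\delta$,
$$\underline p(x)\le \Pr\nolimits_x^{\hat\pi}[\varphi]\le\sup_\pi\Pr\nolimits_x^\pi[\varphi]\le\overline p(x)\qquad\text{for all }x,\tag{2}$$
and such that the *width* $\sup_x(\overline p(x)-\underline p(x))$ is small.

Unlike [1, Problem 1], this requires the interval to contain the optimal probability. The width therefore also bounds the suboptimality of $\hat\pi$.

## 4 Preliminaries

### 4.1 Transition Operators and Conditional Mean Embeddings

Soundness needs only the following condition.

**Assumption 1 (Smooth operator).** For known $q\ge1$ and $L$, we have $\|T_uh\|_{q,D}\le L\|h\|_q$ for all $h$ and $u$.

If $\boldsymbol x_{t+1}=f(x_t,u_t,\boldsymbol w_t)$ and $f$ is $L_f$-Lipschitz in $x$, as in [1, Thm. 5.2] and [4], this holds with $q=1$ and $L=\max\{1,L_f\}$.

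Let $k(x,x')=\exp(-\|x-x'\|_2^2/2\sigma^2)$, with $\sigma$ fixed, and let $\mathcal H_k$ be its reproducing kernel Hilbert space. The CME is $\mu_u(x)=\int k(\cdot,y)\,\mathcal T(dy\mid x,u)$. Proposition 1 shows that the next condition implies Assumption 1.

**Assumption 2 (Bounded Gaussian CME).** We know a number $B$, a compact set $X$, and a cube $D^+$ containing $D$ in its interior, such that for all $u$:

- $\mathcal T(X\mid x,u)=1$ for $x\in D^+$;
- for each $h\in\mathcal H_k$, $T_uh$ agrees on $D^+$ with an element of $\mathcal H_k$ of norm at most $B\|h\|_{\mathcal H_k}$.

The first item is [1, Assumption 2], imposed on $D^+$. The well-specified condition in [1, Assumption 1] says that $T_u$ is Hilbert–Schmidt on $\mathcal H_k$, whereas the second item asks only for boundedness.

For example, let $\boldsymbol x_{t+1}=A_ux_t+b_u+\boldsymbol w_t$, with bounded noise, $A_u$ invertible and $\|A_u\|_2\le1$. A change of variables in $\|h\|_{\mathcal H_k}^2\propto\int|\hat h(\xi)|^2e^{\sigma^2\|\xi\|_2^2/2}d\xi$ shows that $B=\max_u|\det A_u|^{-1/2}$ works.

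The last condition is used only to bound the width. Let $\Sigma^r$ be the set of points within distance $r$ of the boundary of one of $X_{\rm reach},X_{\rm avoid},X_0$.

**Assumption 3 (Densities and boundaries).** For some $M$:

- $\mathcal T(\cdot\mid x,u)$ has a density $p_u(\cdot\mid x)\le M$ for all $x\in D$ and $u\in U$;
- $P(E)\ge\operatorname{vol}(E)/M$ for Borel $E\subseteq D$;
- $\operatorname{vol}(\Sigma^r)\le Mr$ for $0<r\le2$.

The third item holds, for instance, when $X_{\rm reach}$ and $X_0$ are finite unions of bounded convex sets.

### 4.2 Uncertain MDPs

Let $S_0$ be a finite Borel partition of $X_0$, and let $S$ consist of $S_0$ and two absorbing states $X_{\rm reach}$ and $X_{\rm avoid}$. We identify vectors on $S$ with piecewise constant functions on $\mathbb R^n$.

A UMDP assigns a set $\Gamma_{s,u}$ of distributions on $S$ to each $s\in S_0$ and $u\in U$. Put $\gamma_{x,u}(s')=\mathcal T(s'\mid x,u)$. Following [1, Def. 5.6], the UMDP is *sound* if $\gamma_{x,u}\in\Gamma_{s,u}$ whenever $x\in s\in S_0$ and $u\in U$.

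## 5 UMDP Abstraction

### 5.1 From Gaussian CMEs to Smooth Operators

**Proposition 1.** Assumption 2 implies Assumption 1 for every non-integer $q>1$, with $L=C(1+B)$ and $C=C(n,q,\sigma,X,D^+)$.

*Proof.* The functions $(x/\sigma)^\nu e^{-\|x\|_2^2/2\sigma^2}/\sqrt{\nu!}$ form an orthonormal basis of $\mathcal H_k$ [15]. Let $\Pi_m$ be the projection onto those with $|\nu|\le m$. For a fixed cube $Q$, $m\ge1$ and $|\nu|\le\lceil q\rceil$,
$$\|\Pi_mf\|_{\mathcal H_k}\le C^mm^{m/2}\sup_Q|\Pi_mf|,\qquad \sup_Q|\partial^\nu(f-\Pi_mf)|\le C^mm^{-m/2}\|f\|_{\mathcal H_k}.\tag{3}$$
For the first bound, expansion in Chebyshev polynomials shows that the monomial coefficients of a polynomial of degree $m$ are at most $C^m$ times its supremum on $Q$. The factorials involved are at most $m^m$.

For the second, Cauchy–Schwarz bounds the tail of the power series at a complex point $z$ by $\|f\|_{\mathcal H_k}(\sum_{l>m}\|z/\sigma\|_2^{2l}/l!)^{1/2}$. Cauchy's estimates then bound the derivatives.

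Let $\|h\|_q\le1$ and take a cube $Q\supseteq X$. Apply Jackson's theorem to $he^{\|\cdot\|_2^2/2\sigma^2}$ at degrees $2^j$ and take successive differences. This gives $h=\sum_{j\ge0}f_j$ on $Q$, with $f_j=\Pi_{2^j}f_j$ and $\sup_Q|f_j|\le C2^{-jq}$.

Put $m=2^j$, and let $g_j\in\mathcal H_k$ represent $T_uf_j$ as in Assumption 2. By (3), $\|g_j\|_{\mathcal H_k}\le BC^mm^{m/2}2^{-jq}$. By (3) again, $g_j-\Pi_{2m}g_j$ and its derivatives up to order $\lceil q\rceil$ are bounded on $D^+$ by
$$BC^mm^{-m/2}2^{-jq}\le CB2^{-jq}.$$
Also $|g_j|\le\sup_X|f_j|$ on $D^+$, because $T_u$ averages. Hence $|\Pi_{2m}g_j|\le C(1+B)2^{-jq}$ on $D^+$. Bernstein's inequality, applied to the polynomial factor of $\Pi_{2m}g_j$, yields
$$\sup_D|\partial^\nu g_j|\le C(1+B)2^{j(|\nu|-q)},\qquad|\nu|\le\lceil q\rceil.$$
Thus $T_uh=\sum_jg_j$ converges on $D$ with its derivatives up to order $\bar q$. Over a distance $r$, those of order $\bar q$ vary by at most
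$$C(1+B)\sum_j2^{j(\bar q-q)}\min\{1,2^jr\}\le C(1+B)r^{q-\bar q},$$
since $0<q-\bar q<1$. ∎

### 5.2 Multilevel Cuts

Fix an even, smooth probability density $\phi$ supported in $\{|y|\le1\}$, and let $\phi_r=r^{-n}\phi(\cdot/r)$. For a set $E$, let $\chi_{E,j}$ be the convolution of $\phi_{2^{-j}}$ with the indicator of $\{y:\operatorname{dist}(y,E^c)>2^{-j}\}$.

For $E\in\{X_{\rm reach},X_{\rm avoid}\}$ and $W\in\mathcal L(R)$, define
$$V=1_E+1_{X_0}W,\qquad h_j=\chi_{E,j}+\chi_{X_0,j}\,(W*\phi_{\rho_j}),\qquad d_j=h_j-h_{j-1}\quad(j\ge0),\tag{4}$$
where $h_{-1}=0$. The jumps of $V$ are smoothed at scale $2^{-j}$, and $W$ at the finer scale $\rho_j$. For $j\ge1$, write $\Delta_jW=W*(\phi_{\rho_j}-\phi_{\rho_{j-1}})$.

**Lemma 2.** (a) We have $0\le h_j\le1$ and $h_j\le V+R2^{-j}$. Moreover $\|h_j\|_q,\|d_j\|_q\le c_0R2^{jq}$, where $c_0$ depends only on $n,q,\phi$.

(b) Under Assumption 3, $T_u|V-h_j|$ and $T_u|d_j|$ are at most $CR2^{-j}$ on $D$. For $j\ge1$,
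$$|T_ud_j|\le C2^{-j}+|T_u(1_{X_0}\Delta_jW)|\quad\text{on }D.\tag{5}$$

*Proof.* Each cutoff lies between $0$ and the indicator of its set, equals that indicator outside $\Sigma^{2^{1-j}}$, and has $\|\cdot\|_q$-norm at most $C2^{jq}$. Also $|W*\phi_{\rho_j}-W|\le R\rho_j^\alpha=R2^{-j}$. This gives the pointwise claims in (a).

Derivatives of $\phi$ integrate to zero, so $|\partial^\nu(W*\phi_{\rho_j})|\le CR\rho_j^{\alpha-|\nu|}$ for $1\le|\nu|\le\lceil q\rceil$. Therefore $\|W*\phi_{\rho_j}\|_q\le CR\rho_j^{\alpha-q}=CR2^{jq}$. The standard product inequality $\|fg\|_q\le C(\|f\|_q\|g\|_\infty+\|f\|_\infty\|g\|_q)$ finishes (a).

For (b), note that $|V-h_j|\le1_{\Sigma^{2^{1-j}}}+R2^{-j}$ and $|d_j-1_{X_0}\Delta_jW|\le2\cdot1_{\Sigma^{2^{2-j}}}$. Now use $T_u1_{\Sigma^r}\le M^2r$. ∎

Choose integers $H\ge1$, $J\ge0$ and a number $R\ge1$. Let $S_0$ be the partition of $X_0$ induced by the grid of side $4^{-J}$, and pick $c_s\in s$ for each cell. Split each dataset into $H$ disjoint batches of size $\lfloor N/H\rfloor$. Put
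$$\ell=\log\frac{5H|U||S|(J+1)}\delta,\qquad b_j=2^{-j-J/q},\qquad I_{s,j}=\{x\in D:|x-c_s|\le b_j\}.$$

Fix a batch, a control $u$, a cell $s$ and a level $0\le j\le J$. Weights $(\beta_{ij})_i$ are *admissible* if they vanish for $x_i\notin I_{s,j}$ and
$$\sum_i\beta_{ij}g(x_i)=g(c_s)\ \text{ for all polynomials $g$ of degree}\le\bar q,\qquad\sum_i|\beta_{ij}|\le2,\qquad\max_i|\beta_{ij}|\le\frac{2^{j-2J}}{2\ell}.\tag{6}$$
This is a linear feasibility problem that depends only on the inputs $x_i$. We take its solution of least Euclidean norm.

**Definition (Cut).** Let $v\in[0,1]^S$ equal $1$ on one absorbing state $E$ and $0$ on the other. Form (4) with the envelope
$$W(y)=\min\Big\{1,\ \min_{s'\in S_0}\big(v(s')+R\operatorname{dist}(y,s')^\alpha\big)\Big\},$$
which belongs to $\mathcal L(R)$. With $Z_{ij}=\beta_{ij}d_j(y_i)$, set
$$\operatorname{cut}_{s,u}(v)=\sum_{j=0}^J\sum_i\big(Z_{ij}-\ell2^JZ_{ij}^2\big)-\epsilon_{\rm learn}-\epsilon_{\rm cell}-R2^{-J},$$
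where
$$\epsilon_{\rm learn}=(J+1)(1+2n^qc_0LR)2^{-J},\qquad\epsilon_{\rm cell}=c_1(1+c_0LR)2^{-J}.$$
If some level has no admissible weights, set $\operatorname{cut}_{s,u}(v)=0$.

Fine levels need narrow windows, which contain few samples. By Lemma 2(b), they also have small variance. The last constraint in (6) balances these two effects.

**Lemma 3.** Let Assumption 1 hold, and fix $v$, $s$, $u$ and a batch. Put $\delta'=(J+1)e^{-\ell}$.

(a) With probability at least $1-\delta'$, $\operatorname{cut}_{s,u}(v)\le\langle\gamma_{x,u},v\rangle$ for all $x\in s$.

(b) Let Assumption 3 also hold, and suppose that, for a sufficiently large constant $C_0\ge1$,
$$\lfloor N/H\rfloor\ge C_0\,\ell\,2^{J/\kappa}.\tag{7}$$
Then admissible weights exist at all levels with probability at least $1-\delta'$. When they exist, the following holds outside a further event of probability at most $\delta'$. If $W^*\in\mathcal L(R)$, $e\ge0$ and $v\ge W^*-e$ on $X_0$, then
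$$\operatorname{cut}_{s,u}(v)\ge T_u(1_E+1_{X_0}W^*)(x)-e-CR(J+1)2^{-J}\quad\text{for all }x\in s.$$

*Proof.* Condition on the inputs. If weights do not exist, (a) is trivial, so suppose they do.

The variables $Y_i=\ell2^JZ_{ij}$ are independent, and $|Y_i|\le1/2$ by (6). For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$ and $e^{-y+y^2}\le1-y+3y^2$. Hence
$$\mathbb E e^{\sum(Y_i-Y_i^2)}\le e^{\sum\mathbb EY_i},\qquad\mathbb Ee^{-\sum(Y_i-Y_i^2)}\le e^{-\sum\mathbb EY_i+3\sum\mathbb EY_i^2}.$$
Put $m_j=\sum_i\beta_{ij}T_ud_j(x_i)$. By the exponential Markov inequality, each side of
$$m_j-3\ell2^J\sum_i\mathbb EZ_{ij}^2-2^{-J}\ \le\ \sum_i\big(Z_{ij}-\ell2^JZ_{ij}^2\big)\ \le\ m_j+2^{-J}\tag{8}$$
fails with probability at most $e^{-\ell}$.

The weights reproduce the Taylor polynomial of $T_ud_j$ at $c_s$, and $b_j^q=2^{-jq-J}$. This gives the first bound below. The second follows from (1) with $b=2^{-J}$ and $|x-c_s|\le4^{-J}$:
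$$|m_j-T_ud_j(c_s)|\le2n^qc_0LR\,2^{-J},\qquad|T_uh_J(x)-T_uh_J(c_s)|\le\epsilon_{\rm cell}.\tag{9}$$
Summing the right side of (8) over $j$ gives $\operatorname{cut}_{s,u}(v)\le T_uh_J(x)-R2^{-J}\le T_uV(x)$. Since $V\le v$, (a) follows.

For (b), we first construct weights. The box $I_{s,j}$ has sides at least $b_j$. Divide it into $\lambda^n$ congruent boxes, where $\lambda=\lceil4nq^2\rceil$. Since $1/\kappa=1+n+n/q$, (7) shows that the expected number of inputs in each is at least
$$C_0M^{-1}\lambda^{-n}\,\ell\,2^{J+n(J-j)}.$$
For $C_0$ large, Chernoff's bound shows that all boxes contain at least $4\ell2^{2J-j}$ inputs, except with probability $e^{-\ell}$.

Let $A_r(g)$ be the mean of $g$ over the inputs in box $r$. By Markov's polynomial inequality, a polynomial $g$ of degree at most $\bar q$ oscillates on each box by at most $\frac12\sup_{I_{s,j}}|g|$. Thus
$$|g(c_s)|\le\sup_{I_{s,j}}|g|\le2\max_r|A_r(g)|.$$
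By Hahn–Banach, there are numbers $w_r$ with $\sum|w_r|\le2$ and $g(c_s)=\sum_rw_rA_r(g)$ for all such $g$. Spreading $w_r$ evenly over the inputs in box $r$ gives (6).

Finally, $|d_j|\le1$, so (6) and Lemma 2(b) imply
$$\sum_i\mathbb EZ_{ij}^2\le\frac{2^{j-2J}}\ell\sup_DT_u|d_j|\le\frac{CR\,4^{-J}}\ell.$$
The left side of (8), (9) and Lemma 2(b) now give $\operatorname{cut}_{s,u}(v)\ge T_uV(x)-CR(J+1)2^{-J}$. For $x'\in X_0$ and any $y$, we have $v(x')+R|y-x'|^\alpha\ge W^*(y)-e$. Hence $W\ge W^*-e$, which proves (b). ∎

### 5.3 The Abstraction and Its Soundness

Put $z=0$ for the $H$-step specification and $z=1$ for the unbounded one.

**Definition (Multilevel UMDP).** All vectors $\underline v_t,\overline v_t$ equal $1$ on $X_{\rm reach}$ and $0$ on $X_{\rm avoid}$. On $S_0$, start with $\underline v_0=0$ and $\overline v_0=z$. For $t=0,\dots,H-1$, use batch $t$ to compute
$$\underline l_t(s,u)=\operatorname{cut}_{s,u}(\underline v_t),\qquad\overline l_t(s,u)=1-\operatorname{cut}_{s,u}(1-\overline v_t).$$
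Let $\underline v_{t+1}(s)$ and $\overline v_{t+1}(s)$ be $\max_u\underline l_t(s,u)$ and $\max_u\overline l_t(s,u)$, each clipped to $[0,1]$. Define
$$\Gamma_{s,u}=\big\{\gamma\in\mathcal P(S):\ \langle\gamma,\underline v_t\rangle\ge\underline l_t(s,u),\ \ \langle\gamma,\overline v_t\rangle\le\overline l_t(s,u)\ \text{ for all }t<H\big\},\tag{10}$$
where $\mathcal P(S)$ is the probability simplex. If this set is empty, use $\mathcal P(S)$.

**Theorem 4 (Soundness).** Under Assumption 1, for every $P$, $N$, $H$, $J$ and $R$, the multilevel UMDP is sound with probability at least $1-2\delta/5$.

*Proof.* The vectors $\underline v_t,\overline v_t$ depend only on earlier batches. Condition on those batches and apply Lemma 3(a). There are at most $2H|U||S|$ cuts, and $\delta'=\delta/(5H|U||S|)$. ∎

## 6 Control Synthesis

### 6.1 Robust Dynamic Programming

Start from $\underline p^0=\underline v_0$ and $\overline p^0=\overline v_0$, keep the absorbing values fixed, and iterate
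$$\underline p^{t+1}(s)=\max_u\min_{\gamma\in\Gamma_{s,u}}\langle\gamma,\underline p^t\rangle,\qquad\overline p^{t+1}(s)=\max_u\max_{\gamma\in\Gamma_{s,u}}\langle\gamma,\overline p^t\rangle.\tag{11}$$
Each inner problem is a linear program over the simplex with at most $2H$ further constraints. Output $\underline p=\underline p^H$ and $\overline p=\overline p^H$. With $t+1$ of the first $H$ steps remaining, $\hat\pi$ plays a control attaining $\underline p^{t+1}(s)$. Afterwards it is arbitrary.

The Bellman operator of the true system is
$$\Phi W(x)=\max_uT_u(1_{X_{\rm reach}}+1_{X_0}W)(x),\qquad x\in D.$$
It is nonexpansive in the supremum norm. We extend functions from $D$ to $\mathbb R^n$ by clipping each coordinate to $[0,1]$, which preserves Hölder constants.

Let $W_t^z=\Phi^tz$ for $z\in\{0,1\}$. By finite-horizon dynamic programming [16], on $X_0$ the function $W_t^0$ is the optimal probability of success within $t$ steps. The function $W_t^1$ is the optimal probability that either this happens or $\tau>t$.

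### 6.2 Regularity of the Value Functions

To use Lemma 3(b), we need $W_t^z\in\mathcal L(R)$. Iterating a one-step estimate would make $R$ exponential in $H$. We avoid this by observing that a bounded density has bounded $L^2$ norm, so it can transmit large oscillations at only boundedly many scales.

**Lemma 5.** Under Assumptions 1 and 3, there are constants $C_1,R_0,K_0\ge1$ and a system-dependent set $\mathcal B\subset\mathbb N_0$ with $|\mathcal B|\le K_0$ such that:

(a) $\Phi$ maps $\mathcal L(R)$ into $\mathcal L(C_1R)$ for all $R\ge1$;

(b) if $R\ge R_0$, $W\in\mathcal L(R)$, $i\in\mathbb N_0\setminus\mathcal B$, and $x,x'\in D$ satisfy $\rho_{i+1}<|x-x'|\le\rho_i$, then
$$|\Phi^2W(x)-\Phi^2W(x')|\le R|x-x'|^\alpha.$$

*Proof.* *Step 1: one application of $\Phi$.* Use (4) with $E=X_{\rm reach}$. By Lemma 2, $T_uV=\sum_jT_ud_j$ on $D$, with $|T_ud_j|\le CR2^{-j}$ and $\|T_ud_j\|_{q,D}\le CR2^{jq}$. Then (1) with $b=\rho_j$ gives $\operatorname{Lip}_D(T_ud_j)\le CR2^{-j}/\rho_j$.

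If $|x-x'|\le\rho_i$, the $j$-th term therefore varies by at most
$$CR2^{-j}\min\{1,\rho_i/\rho_j\}\le CR\,2^{-i-|i-j|/q}.$$
Consequently, for every integer $\Lambda\ge0$,
$$|\Phi W(x)-\Phi W(x')|\le CR2^{-i-\Lambda/q}+\sum_u\sum_{|j-i|<\Lambda}\big(|T_ud_j(x)|+|T_ud_j(x')|\big).\tag{12}$$
Taking $\Lambda=0$ proves (a).

*Step 2: square-summable gains.* We claim that there are numbers $a_j\ge0$, independent of $W$ and $R$, with
$$\sum_{j\ge1}a_j^2\le C,\qquad\sum_u\|T_u(1_{X_0}\Delta_jW)\|_{L^1(D)}\le a_jR2^{-j}.\tag{13}$$
Multiply $W$ by a $1$-Lipschitz cutoff that is $1$ on $[-1,2]^n$ and $0$ outside $[-2,3]^n$. The product $\tilde W$ lies in $\mathcal L(2R)$, and $\Delta_j\tilde W=\Delta_jW$ on $D$.

Let $\omega_j(\xi)=\min\{|\rho_j\xi|,|\rho_j\xi|^{-1}\}$. Since $\phi$ is even and smooth, the Fourier multiplier of $\Delta_j$ is bounded by $C\omega_j^2$. With $f_{x,u}=1_{X_0}p_u(\cdot\mid x)$, Plancherel's theorem gives
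$$|T_u(1_{X_0}\Delta_jW)(x)|\le C\,\|\omega_j\hat f_{x,u}\|_2\,\|\omega_j\widehat{\tilde W}\|_2.$$
The average of $|1-e^{\mathrm iy\cdot\xi}|^2$ over $|y|\le\rho_j$ is at least $c\,\omega_j(\xi)^2$. So the last factor is at most
$$C\sup_{|y|\le\rho_j}\|\tilde W(\cdot+y)-\tilde W\|_2\le CR2^{-j}.$$
Take $a_j^2=C\sum_u\int_D\|\omega_j\hat f_{x,u}\|_2^2\,dx$. Then (13) follows from $\sum_j\omega_j^2\le C$ and $\|f_{x,u}\|_2^2\le M$.

*Step 3: two applications of $\Phi$.* Fix positive integers $\Lambda,\Lambda'$ and $\theta>0$. In this step, $C$ does not depend on them. Let $\mathcal B$ contain all $i\le\Lambda+\Lambda'$, and all $i$ within $\Lambda+\Lambda'$ of an index $l$ with $a_l>\theta$.

Let $i\notin\mathcal B$, $W'=\Phi W$, $|j-i|\le\Lambda$ and $|y|\le\rho_j$. Apply (12) to the points $x$ and $x+y$, with $(j,\Lambda')$ in place of $(i,\Lambda)$. Integrate over $x$ using (5) and (13). The points $x\in D$ with $x+y\notin D$ have volume at most $n\rho_j\le n2^{-j}$. We obtain
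$$\int_D|W'(x+y)-W'(x)|\,dx\le C2^{-j}\,\Xi,\qquad\Xi=R2^{-\Lambda'/q}+2^{\Lambda'}(1+\theta R).$$
Averaging over $y$ gives $\|\Delta_jW'\|_{L^1(D)}\le C2^{-j}\Xi$ for $|j-i|<\Lambda$. The density bound turns this into
$$\sup_D|T_u(1_{X_0}\Delta_jW')|\le C2^{-j}\Xi.$$
Now apply (12) and (5) to $W'\in\mathcal L(C_1R)$. For $|x-x'|\le\rho_i$,
$$|\Phi^2W(x)-\Phi^2W(x')|\le C2^{-i}\Big(R\big(2^{-\Lambda/q}+2^{\Lambda-\Lambda'/q}+2^{\Lambda+\Lambda'}\theta\big)+2^{\Lambda+\Lambda'}\Big).$$
Choose $\Lambda$, then $\Lambda'$, then $\theta$, so that the right side is at most $2^{-i}(R/4+C_2)$ for a constant $C_2\ge1$. Since $2^{-i}<2|x-x'|^\alpha$, (b) holds with $R_0=4C_2$. By (13), $|\mathcal B|$ is bounded by a constant. ∎

**Proposition 6 (Polynomial growth).** Under Assumptions 1 and 3, there are constants $C_*,K\ge1$ such that $W_t^z\in\mathcal L(C_*H^K)$ for all $H\ge1$, $t\le H$ and $z\in\{0,1\}$.

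*Proof.* Drop the superscript $z$. For $R\ge1$, let $\mathsf P(i,R)$ be the statement
$$|W_t(x)-W_t(x')|\le R\max\{|x-x'|^\alpha,2^{-i}\}\quad\text{for all even }t\le H\text{ and }x,x'\in D.$$
Clearly $\mathsf P(0,1)$ holds, and $\mathsf P(i,R)$ implies $\mathsf P(i+1,2R)$. We claim that, for $i'>i$,
$$\mathsf P(i,R)\ \text{ and }\ \mathcal B\cap[i,i')=\emptyset\quad\Longrightarrow\quad\mathsf P(i',CHR).\tag{14}$$

If $2^{i'-i}<4HC_1^2$, this follows by repeated doubling. Otherwise put $R'=2R+R_0$ and $\eta=C_1^2R'2^{-i'}$, so that $2H\eta\le R'2^{-i}/2$. We construct $G_t\in\mathcal L(R')$ with $\|G_t-W_t\|_\infty\le t\eta$ for even $t\le H$, starting from $G_0=W_0$.

Given $G_t$ with $t+2\le H$, let $F=\Phi^2G_t$. By nonexpansiveness, $\|F-W_{t+2}\|_\infty\le t\eta$. For $x,x'\in D$ at distance $r$, there are three cases.

- If $r^\alpha>2^{-i}$, then $\mathsf P(i,R)$ gives $|F(x)-F(x')|\le Rr^\alpha+2H\eta\le R'r^\alpha$.
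- If $2^{-i'}<r^\alpha\le2^{-i}$, then Lemma 5(b) gives $|F(x)-F(x')|\le R'r^\alpha$.
- If $r^\alpha\le2^{-i'}$, then Lemma 5(a) gives $|F(x)-F(x')|\le\eta$.

Therefore $G_{t+2}(x)=\inf_{x'\in D}(F(x')+R'|x-x'|^\alpha)$ satisfies $F-\eta\le G_{t+2}\le F$ on $D$. Its extension lies in $\mathcal L(R')$, which completes the construction. It follows that $|W_t(x)-W_t(x')|\le R'r^\alpha+2H\eta$, and this proves (14).

Any index is reached from $0$ by crossing at most $K_0$ elements of $\mathcal B$ and at most $K_0+1$ intervals disjoint from $\mathcal B$. Hence $\mathsf P(i,2^{K_0}(CH)^{K_0+1})$ holds for all $i$. Let $i\to\infty$, and use Lemma 5(a) for odd $t$. ∎

### 6.3 Correctness and Tightness

The following theorem is our main result.

**Theorem 7.** Let Assumption 1 hold, and compute $\underline p,\overline p,\hat\pi$ by (10) and (11).

(a) For every $P,N,H,J,R$, the guarantee (2) holds with probability at least $1-\delta$.

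(b) Let Assumption 3 also hold. Take $R=C_*H^K$ and the largest $J\ge0$ satisfying (7), or $J=0$ if there is none. With probability at least $1-\delta$, the UMDP is sound, (2) holds, and
$$\sup_x\big(\overline p(x)-\underline p(x)\big)\le CH^{K+2}\log^2\!\Big(\frac{2HN}\delta\Big)\,N^{-\frac q{(n+1)q+n}}+z\sup_{x,\pi}\Pr\nolimits_x^\pi[\tau>H].\tag{15}$$
The constants depend only on $n,q,L,M,|U|$.

*Proof.* Suppose the UMDP is sound. Substitute $\gamma_{x,u}$ in (11) and induct on $t$. This shows that $\underline p^t$ is at most the probability that $\hat\pi$ succeeds when $t$ steps remain, and that $\overline p^t\ge W_t^z$ on $X_0$. Since $\sup_\pi\Pr_x^\pi[\varphi]\le W_H^z(x)$, Theorem 4 gives (a).

For (b), if no $J$ satisfies (7), the right side of (15) exceeds $1$ for $C$ large. Otherwise apply both parts of Lemma 3, conditionally on earlier batches. The two cuts at each $(t,s,u)$ share their weights, so there are five exceptional events per triple. Their total probability is at most $\delta$. We work outside these events.

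Let $e=CR(J+1)2^{-J}$ be the loss per cut in Lemma 3(b). By Proposition 6, both $W_t^0$ and $1-W_t^z$ lie in $\mathcal L(R)$. Applying that lemma to them gives, by induction,
$$\underline v_t\ge W_t^0-te,\qquad\overline v_t\le W_t^z+te\qquad\text{on }X_0.$$
A second induction, using (10) and monotonicity of (11), gives $\underline p^t\ge\underline v_t$ and $\overline p^t\le\overline v_t$. Thus, on $X_0$,
$$\overline p-\underline p\le2He+W_H^z-W_H^0\le2He+z\sup_{x,\pi}\Pr\nolimits_x^\pi[\tau>H].$$
Finally, $2^J\le N$ and $|S|\le4^{Jn}+2$. So $J+1$ and $\ell$ are at most $C\log(2HN/\delta)$, and the same holds for the value of $\ell$ at $J+1$. Maximality of $J$ gives $2^{-J}\le C(H\log(2HN/\delta)/N)^\kappa$. Substitution yields (15). ∎

**Corollary 8.** Let Assumption 3 hold. The following bounds hold together with (2), with probability at least $1-\delta$.

(a) Suppose Assumption 1 holds and $\mathbb E_x^\pi\tau\le\bar\tau$ for all $x,\pi$. Take $H=\lceil2\bar\tau\rceil\lceil\log_2(2N)\rceil$. The unbounded specification is then certified with width at most $N^{-\kappa}$ times a polynomial in $\bar\tau$ and $\log(2N/\delta)$.

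(b) Suppose Assumption 2 holds, and fix $0<\kappa'<1/(n+1)$. The $H$-step specification is certified with width at most $N^{-\kappa'}$ times a polynomial in $H$ and $\log(2N/\delta)$ that depends on $\kappa'$. Under the condition on $\tau$ in (a), the same holds for the unbounded specification, with $\bar\tau$ in place of $H$.

*Proof.* From any state and under any policy, $\Pr[\tau>\lceil2\bar\tau\rceil]\le1/2$. Iterating gives $\Pr[\tau>H]\le1/(2N)$, which proves (a). For (b), use Proposition 1 with a non-integer $q$ large enough that $\kappa\ge\kappa'$. ∎

**Remark.** The proof uses only that $\Gamma_{s,u}$ contains the true distributions and obeys the cuts. One may therefore intersect (10) with any other closed sound ambiguity sets on $S$, including the balls of [1], and add the failure probabilities. The resulting ambiguity sets are no larger than either family, and (15) still holds.

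## 7 Worst-Case Evaluation

We test optimality on one example with a single control. Let $X_0=D$ and $X_{\rm reach}=8e_1+[0,1]^n$, where $e_1$ is the first coordinate vector. The *reference system* is
$$\boldsymbol x_{t+1}=x_t+8e_1+\boldsymbol w_t,\qquad\boldsymbol w_t\text{ uniform on }[-3,3]^n.$$
It leaves $X_0$ in one step, so all horizons give the same specification. Its operator is an average of translations, and has norm at most $1$ on both $C^q$ and $\mathcal H_k$. For $x\in D^+=[-1,2]^n$, its density $p_0(\cdot\mid x)$ equals $6^{-n}$ on $Q=8e_1+[-1,1]^n$.

We perturb this density by a function that changes the reach probability but is nearly invisible to smooth test functions. Let
$$F_m(t)=\Big(\frac{\sin mt}{m\sin t}\Big)^2=\sum_{|j|<m}w_je^{2\mathrm ijt},\qquad w_j=\frac{m-|j|}{m^2}.$$
For $|t|\le\pi/2$ and $l_j=4m+1+2j$, define
$$\psi_m(\sin t)=\cos t\,\sin((4m+1)t)\,F_m(t)=\cos t\sum_jw_j\sin(l_jt).$$
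The $l_j$ are odd and lie in $[2m+3,6m-1]$. Substituting $y=\sin t$ gives three properties.

- We have $|\psi_m|\le1$ and $\int_{-1}^1|\psi_m|\le\pi/m$.
- For $d\le2m$, $\int_{-1}^1y^d\psi_m(y)\,dy=0$. Indeed, $\cos^2t\,\sin^dt\,\sin(l_jt)$ is invariant under $t\mapsto\pi-t$, and has mean zero over a period because $l_j>d+2$.
- We have $\int_0^1\psi_m=\sum_jw_j\big(\frac1{2l_j}+\frac1{4(l_j+2)}+\frac1{4(l_j-2)}\big)\ge\frac1{6m}$.

Set $\psi(y)=\psi_m(y_1-8)$ on $Q$ and $\psi=0$ elsewhere. Then
$$\int_{X_{\rm reach}}\psi\ge\frac1{6m},\qquad\int\psi^2\le\frac Cm,\qquad\Big|\int h\psi\Big|\le Cm^{-q-1}\|h\|_q,\qquad\Big|\int h\psi\Big|\le C^mm^{-m}\|h\|_{\mathcal H_k}.\tag{16}$$
The third bound uses Jackson's theorem in $y_1$. The fourth uses Taylor's theorem with remainder of order $l=2m$, together with $|\partial_1^lh|\le\sigma^{-l}\sqrt{(2l-1)!!}\,\|h\|_{\mathcal H_k}$, which follows from the reproducing property.

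Let $\mathcal C_q$ be the class of systems with densities at most $1$ that leave $X_0$ in one step and satisfy Assumption 1 with $L=2$. Define $\mathcal C_\infty$ in the same way using Assumption 2, with $B=2$, $X=[-13,13]^n$ and $D^+$ as above. For $q=\infty$, put $\kappa=1/(n+1)$.

**Theorem 9 (Optimality of the exponents).** Fix $q\in[1,\infty]$ and any sampling distribution $P$. Suppose a procedure satisfies (2) with probability at least $7/8$ for every system in $\mathcal C_q$. On the reference system, its width is at least $cN^{-\kappa}$ with probability at least $5/8$.

*Proof.* We choose $G$ with $G(0)=1$ and $0\le G\le1$ on $[-2,2]^n$.

For finite $q$, let $G$ be a fixed smooth bump rescaled to radius $m^{-1/\alpha}$. Then $\|G\|_q\le Cm^{q+1}$ and $\int G^2\le Cm^{-n/\alpha}$.

For $q=\infty$, take $m\ge2n$, put $m'=\lfloor m/2n\rfloor$, and let
$$G(x)=e^{-\|x\|_2^2/2\sigma^2}\prod_iF_{m'}(\arcsin(x_i/2)).$$
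The product is a polynomial of degree at most $m$. So (3) gives $\|G\|_{\mathcal H_k}\le C^mm^{m/2}$. Also $\int_{[-2,2]^n}G^2\le Cm^{-n}$.

For $x_0\in D$ and a constant $0<a\le6^{-n}$, define
$$p_1(y\mid x)=p_0(y\mid x)+a\,1_{D^+}(x)\,G(x-x_0)\,\psi(y).$$
This is a probability density bounded by $1$. On $D^+$, it adds the rank-one map $h\mapsto aG(\cdot-x_0)\int h\psi$ to the transition operator. By (16), this map has norm at most $Ca$ in the relevant space, uniformly in $m$. Fix $a$ small enough that the perturbed system lies in $\mathcal C_q$. Its success probability from $x_0$ exceeds that of the reference system by at least $a/(6m)$.

Averaging over $x_0\in D$ shows that some $x_0$ satisfies
$$\int_{D^+}G(x-x_0)^2P(dx)\le\int_{[-2,2]^n}G^2.$$
Bound the Kullback–Leibler divergence of each sample by its $\chi^2$ divergence. The divergence between the two laws of the dataset is then at most
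$$N6^na^2\int\psi^2\int_{[-2,2]^n}G^2\le CNm^{-1/\kappa}.$$
Take $m=\lceil C'N^\kappa\rceil$, with $C'\ge2n$ large enough that this is at most $1/32$. By Pinsker's inequality, the two laws are within $1/8$ in total variation.

Under the reference law, the interval at $x_0$ therefore contains the reference value with probability at least $7/8$, and the perturbed value with probability at least $3/4$. It contains both with probability at least $5/8$. ∎

With $P$ uniform on $D$, these classes satisfy Assumption 3. Thus (15) is optimal in $N$ up to logarithms, and $1/(n+1)$ is the exact minimax exponent for bounded Gaussian CMEs.

We finally compare with the ambiguity sets of [1, Def. 5.4],
$$\Gamma_s^{\rm MMD}=\Big\{\gamma:\Big\|\sum_{s'}\gamma(s')k(\cdot,c_{s'})-\hat\mu(c_s)\Big\|_{\mathcal H_k}\le\varepsilon_1+\varepsilon_2+\varepsilon_3\Big\}.$$
Here $\hat\mu$ is the empirical CME and $\varepsilon_1$ is the learning radius. The terms $\varepsilon_2$ and $\varepsilon_3$ bound $\|\hat\mu(x)-\hat\mu(c_s)\|_{\mathcal H_k}$ and $\|k(\cdot,x)-k(\cdot,c_s)\|_{\mathcal H_k}$ over all cells $s$ and $x\in s$.

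**Proposition 10.** Consider the reference system, a fixed Gaussian kernel, and any finite partition of $X$ that respects the three specification sets. Suppose that at some $x\in s\subseteq D$,
$$\|\hat\mu(x)-\mu(x)\|_{\mathcal H_k}\le\varepsilon_1-\zeta,\qquad0<\zeta\le\tfrac12.$$
Then robust dynamic programming with $\Gamma^{\rm MMD}$ gives an interval at $s$ of width at least $c/\log(1/\zeta)$.

*Proof.* Take $m=\lceil C\log(1/\zeta)\rceil$ with $C$ large. By (16), both densities $p_0(\cdot\mid x)\pm6^{-n}\psi$ are within MMD $\zeta$ of $p_0(\cdot\mid x)$. Moving their mass to the cell centers changes their embeddings by at most $\varepsilon_3$. By the triangle inequality, both discretizations lie in $\Gamma_s^{\rm MMD}$. Neither gives mass to $X_0$, and their masses on $X_{\rm reach}$ differ by at least $6^{-n}/(3m)$. ∎

In particular, if the learning radius exceeds the actual error by an inverse polynomial in $N$, the ball has width at least of order $1/\log N$, however fine the partition. On the same system, with uniform sampling, Corollary 8 gives every polynomial exponent below $1/(n+1)$.

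## 8 Conclusion

Multilevel cuts give a sound UMDP from a known smoothness bound alone. Under density and boundary conditions, they also attain the optimal exponent of $N$ for the certified width, with polynomial dependence on the horizon.

The results have limits. The degree $K$ may be large, and we do not claim that the dependence on $H$ is optimal. Optimality in $N$ concerns the operator classes above; narrower classes, such as pathwise Lipschitz dynamics, may allow faster rates. Models based on other kernels are covered only if they satisfy Assumption 1. We have not evaluated the method numerically.

## References

[1] I. Gracia and M. Lahijanian. Data-driven control via conditional mean embeddings: Formal guarantees via uncertain MDP abstraction. arXiv:2512.13940, 2025.

[2] S. R. Chowdhury and R. Oliveira. Value function approximations via kernel embeddings for no-regret reinforcement learning. *ACML*, 2022.

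[3] I. Gracia and M. Lahijanian. On the optimality of uncertain MDP abstractions. arXiv:2604.13377, 2026.

[4] I. Gracia and M. Lahijanian. Asymptotically optimal control synthesis for unknown stochastic systems via interval set-valued MDP abstraction. arXiv:2612.20254, 2026.

[5] Z. Zhang and S. Soudjani. Non-parametric formal synthesis of unknown stochastic systems: Asymptotic convergence guarantees. arXiv:2609.06206, 2026.

[6] S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

[7] M. B. Giles, T. Nagapetyan and K. Ritter. Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertainty Quantification*, 2015.

[8] J. Jin, Y. Lu, J. Blanchet and L. Ying. Minimax optimal kernel operator learning via multilevel training. *ICLR*, 2023.

[9] R. Tang and Y. Yang. Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504, 2025.

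[10] K. Jetter, J. Stöckler and J. D. Ward. Error estimates for scattered data interpolation on spheres. *Mathematics of Computation*, 1999.

[11] O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

[12] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 1934.

[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

[15] I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Information Theory*, 2006.

[16] D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Athena Scientific, 1996.
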